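# Extreme Points and Integral Flows in Amenable and I.I.D. Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider network flow problems in which the nodes form a measure space, each node meets countably many arcs, and flows must be measurable. We characterize the extreme points for all amenable networks, and for flows that are invariant functions of independent random data on a periodic graph, amenable or not. A flow is extreme if and only if its free arcs contain no cycle and those that can carry flow from infinity to infinity form disjoint lines, no non-null family of which can be measurably oriented. With unit weights and integer data, the extreme points are therefore half-integral. We also show that, in any unweighted nonatomic network of finite measure with integer data, a flow can be rounded to integers if its fractional arcs form a strongly ergodic graph. We apply these results to periodic networks with a nonamenable symmetry group, bounded integer data and a strictly feasible flow. If the costs are i.i.d., bounded and nonatomic, the minimum cost stationary flow is unique, integral, and a function of the data.

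## 1 Introduction

Many flow problems have a continuum of nodes. In a transportation problem the nodes may be points of an interval. In a planning problem on an infinite network with random data, a node is a location together with the data seen from it. Such a network often splits into countable components. The components cannot be treated one at a time, however, because the resulting flow must be measurable.

For a single countable network of finite degree, Romeijn, Sharma and Smith [22] showed that a flow is extreme exactly when its free arcs contain no cycle and cannot carry flow from infinity to infinity. They deduced that integer data give integral extreme points. For a continuum of nodes the question includes Birkhoff's Problem 111 on extreme doubly stochastic measures. Douglas [9] and Lindenstrauss [17] gave a functional analytic criterion, and conditions on the support are studied in [2, 11]. Lovász [18] developed flows on measurable spaces, and Yu, Zhang and Zhou [25] describe their extreme points through measurable residual graphs.

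Integrality has been approached from two sides. For amenable measure preserving graphs, Bowen, Kun and Sabok [5] proved that extreme fractional matchings are half-integral, and that rounding is possible away from two-ended components. For bipartite nonamenable Cayley graphs, Lyons and Nazarov [19] used uniform expansion to construct a perfect matching from independent labels. The free arcs of a general flow need be neither amenable nor uniformly expanding, so neither method applies to them. Kun [15] showed that without some hypothesis even half-integrality fails.

In this paper we give a combinatorial characterization of extreme points for a class of networks that we call solid (Theorem 3.7). It contains all amenable networks, measure preserving or not, and all networks driven by independent labels on a periodic graph. The main step shows that the free arcs of an extreme point never contain a nonatomic strongly ergodic subgraph. For unweighted solid networks with integer data we obtain half-integrality (Theorem 3.9). For unweighted nonatomic networks of finite measure we prove a rounding theorem that needs only strong ergodicity (Theorem 3.13). With [5], it leaves two-ended components as the only obstacle to rounding in i.i.d. networks. Finally, for strictly feasible nonamenable periodic networks with bounded integer data, we show that i.i.d. bounded nonatomic costs have a unique optimal stationary flow, and that it is integral (Theorem 4.4).

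Section 2 contains the definitions. Section 3 treats extreme points and integrality, and Section 4 the problem with random costs. Section 5 lists what remains open.

## 2 Notation and Definitions

All sets and functions are Borel, and statements about nodes, arcs and components are meant almost everywhere. We use standard facts about countable Borel equivalence relations from [12], in particular the Lusin–Novikov selection theorem and the marker lemma.

### 2.1 Measurable networks

A *measurable network* consists of standard Borel spaces $N$ and $A$ of nodes and arcs, with $\sigma$-finite measures $\nu$ and $m$, and countable-to-one tail and head maps $t,h:A\to N$ with $t(e)\ne h(e)$. Each end $i$ of an arc $e$ has a weight $w(i,e)>0$, and we require for all $\varphi\ge0$ that

$$\int_A\varphi\,dm=\int_N\sum_{t(e)=i}w(i,e)\varphi(e)\,d\nu(i)=\int_N\sum_{h(e)=i}w(i,e)\varphi(e)\,d\nu(i).\tag{1}$$

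The network is *unweighted* if $w=1$. By (1), the components that meet a null set form a null set. We fix finite measures $\hat\nu$ and $\hat m$ equivalent to $\nu$ and $m$.

Paths, cycles and components ignore arc directions. A *line* is a doubly infinite path. A *subgraph* is a set $F\subseteq A$ together with the set $N(F)$ of its ends. For $B\subseteq N$, the *cut* $\delta_F(B)$ consists of the arcs of $F$ with exactly one end in $B$.

A countable network with counting measures is an unweighted measurable network. The following construction gives another class of examples. Let an infinite countable group $\Gamma$ act freely on a connected directed graph $G_0$, with finitely many orbits of nodes and arcs. We call $G_0$ *periodic*. Give its arcs independent labels from a nonatomic standard probability space, and let $\omega\in\Omega$ denote the labeling. The associated *i.i.d. network* has as nodes and arcs the pairs $(\omega,i)$ and $(\omega,e)$, taken modulo $\Gamma$. Thus $N$ and $A$ are finite unions of copies of $\Omega$, we have $w=1$, and each component is a copy of $G_0$. A function on $A$ is a $\Gamma$-equivariant rule that assigns values to the arcs of $G_0$ from the labels.

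### 2.2 Feasible flows and usable slack

For functions $y$ on $A$ and $f$ on $N$, let

$$\partial y(i)=\sum_{h(e)=i}w(i,e)y(e)-\sum_{t(e)=i}w(i,e)y(e),\qquad \nabla f(e)=f(h(e))-f(t(e)).$$

The sums must converge absolutely. By (1),

$$\int y\,\nabla f\,dm=\int f\,\partial y\,d\nu\tag{2}$$

whenever $|f(i)|\sum_{e\ni i}w(i,e)|y(e)|$ is integrable. We call $y$ a *circulation* if $\partial y=0$.

Given demands $d:N\to\mathbb R$ and capacities $u:A\to[0,\infty]$, a *feasible flow* is a function $x$ with $0\le x\le u$ and $\partial x=d$. Its *slack* is $r=\min\{x,u-x\}$, and the *free arcs* form the subgraph $G(x)=\{r>0\}$. The flow $x$ is an extreme point of the feasible set if and only if no nonzero circulation satisfies $|y|\le r$.

The *usable slack* $R$ is the largest function with $0\le R\le r$ such that

$$w(i,e)R(e)\le\sum_{e'\ni i,\ e'\ne e}w(i,e')R(e')\tag{3}$$

for each arc $e$ and each end $i$ of $e$. To compute it, start with $r$ and, in successive rounds, lower every value to the bounds that (3) imposes. The limit satisfies (3) by dominated convergence. By induction it dominates every other solution. In particular, every circulation with $|y|\le r$ has $|y|\le R$.

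The *core* of $x$ is the subgraph $\{R>0\}$. By (3), it has no node of degree one. The usable slack is a two-sided version of the cut function $R(i)$ of [22].

### 2.3 Solid networks

A subgraph $F$ is *amenable* if its connectivity relation is an increasing union of equivalence relations with finite classes. This property passes to subgraphs.

A non-null subgraph $F$ is *strongly ergodic* if for every $\varepsilon>0$ there is an $\eta>0$ such that, for $B\subseteq N(F)$,

$$\hat m(\delta_F(B))<\eta\quad\Longrightarrow\quad\min\{\hat\nu(B),\hat\nu(N(F)\setminus B)\}<\varepsilon.\tag{4}$$

Uniform expansion would require $\eta$ to be proportional to $\varepsilon$.

A network is *solid* if the components of every subgraph can be divided into one amenable subgraph and countably many strongly ergodic subgraphs. Amenable networks are solid. By Connes, Feldman and Weiss [8], a network is amenable if its arcs join points in the same orbit of a nonsingular action of a countable amenable group. Examples are countable networks, and finite networks over continuous time with arbitrary real transit times and no storage.

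Every i.i.d. network is solid as well. Chifan and Ioana [6] proved that each subequivalence relation of the orbit relation of the Bernoulli action $\Gamma\curvearrowright[0,1]^\Gamma$ has a countable invariant partition with one hyperfinite part and all other parts strongly ergodic. We apply this to each copy of $\Omega$ in $N$. Both properties pass from a set of nodes to the union of the components that meet it.

## 3 Extreme Point Flows

We begin with three examples, then derive the characterization, and then turn to integer data.

### 3.1 Why the countable characterization fails for measurable networks

In our terms, the theorem of [22] says that a flow in a countable network of finite degree is extreme if and only if $G(x)$ is a forest and the core is empty.

**Example 1.** The values of the slack continue to matter. Let $N$ be the irrational points of $[0,1)$, with an arc from $s$ to $2s \bmod 1$, and let $\nu$ and $m$ be Lebesgue measure. The weights are $1$ at tails and $1/2$ at heads. Every component is a 3-regular tree, but the only bounded circulations are constants. A bounded flow is therefore extreme exactly when $\operatorname{ess\,inf}r=0$.

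**Example 2.** The following is essentially due to Laczkovich [16]. Fix an irrational $\theta$. Join each $s\in[0,1)$ to $-s$ and to $\theta-s$ modulo 1, and direct each arc toward its larger end. Outside a countable set, all components are lines. Let $w=u=1$ and $x=1/2$, so that $d=\partial x$ is integral.

Suppose that a non-null union $U$ of lines is measurably oriented. Let $B$ be the set of $s\in U$ whose successor is $-s$. Then $U$ is the disjoint union of $B$ and $-B$, and $B$ is invariant under rotation by $\theta$. This contradicts ergodicity of the rotation. Hence there is no nonzero circulation. The flow $x$ is extreme, although it is fractional and its core is the whole network.

**Example 3.** Kun [15] constructed an unweighted, measurably bipartite, 3-regular forest with no nonzero bounded circulation. With unit supplies, demands and capacities, the flow $x=1/3$ is extreme, although its core branches at every node.

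We will show that in solid networks Example 2 is the only new phenomenon.

### 3.2 Characterizing extreme points in solid networks

**Condition 3.1**

(a) *$G(x)$ contains no cycle.*

(b) *No node meets three arcs of the core. Given (a), the core is then a disjoint union of lines.*

(c) *No non-null union of these lines has a measurable orientation.*

**Proposition 3.2** *In any measurable network, a feasible flow that satisfies Condition 3.1 is an extreme point.*

**Proof:** A circulation with $|y|\le r$ is supported on the core. On each line it either vanishes or runs in one direction throughout. It thus orients the lines on which it does not vanish, and (c) gives $y=0$. □

For the converse we first send flow along finite paths.

**Lemma 3.3** *Let $0\le b\le r$. Consider a Borel family of finite paths or cycles in $\{b>0\}$ whose union is non-null. There is a nonzero $y$, supported on this union, such that $|y|\le b$ and $\partial y=0$ except at endpoints of the paths. In particular, every extreme point satisfies Condition 3.1(a).*

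**Proof:** Write the members as sequences $(e_1,\dots,e_k)$ of arcs. Partition the family into countably many sets $Z$ such that, on each $Z$, the length and the pattern of forward and backward arcs are constant, and the maps $e_j:Z\to A$ are injective with disjoint images. Choose a $Z$ with non-null images.

Pulling back $b\,dm$ by the maps $e_j$ gives $k$ equivalent measures on $Z$. Let $\lambda\neq0$ be a finite measure below all of them. Define $y$ by $y\,dm=\sum_j\pm(e_j)_*\lambda$, with a plus sign for forward arcs. By (1), $\partial y\,d\nu=h_*(y\,dm)-t_*(y\,dm)$, and this expression telescopes. □

The first step of the next proof is the end selection argument of Adams [1]. See [24] for the structure of amenable trees that do not preserve measure.

**Lemma 3.4** *An extreme point with an amenable core satisfies Condition 3.1(b).*

**Proof:** Suppose not, and consider only those components of the core that have a node of degree at least three. They are trees by Lemma 3.3. Let $E_n$ be finite equivalence relations increasing to their connectivity relation. For an end $i$ of $e$, let $q_n(i,e)$ be the fraction of the $E_n$-class of $i$ that $e$ separates from $i$. By weak compactness and Mazur's lemma, convex combinations of tails of $(q_n)$ converge almost everywhere to a function $q$. It satisfies

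$$\sum_{e\ni i}q(i,e)\le1,\qquad q(t(e),e)+q(h(e),e)=1.$$

If $q(v,e)>1/2$, call $e$ the *parent arc* $e_v$ of $v$, and call its other end the parent $p(v)$. A node with no parent is a *root*. An arc with $q=1/2$ is a *tie*. Both ends of a tie are roots, and a root meets at most two ties. Once a path starting at a root uses a non-tie, it moves from parent to child at that step and at all later ones. Hence, in a component with a root, the roots are connected by ties and every other node descends from a root.

For each non-root $v$, put

$$a(v)=w(v,e_v)R(e_v),\qquad b(v)=w(p(v),e_v)R(e_v),\qquad \vartheta(v)=\frac{a(v)}{\sum_{p(j)=v}b(j)}.$$

By (3), $0<\vartheta\le1$. A function $\varphi$ on the non-roots with $|\varphi|\le1$ describes the perturbation that sends $\varphi(v)R(e_v)$ along $e_v$ toward $p(v)$. It is balanced at a non-root $v$ if $\sum_{p(j)=v}b(j)\varphi(j)=a(v)\varphi(v)$. Let $L\varphi(v)=\vartheta(p(v))\varphi(p(v))$, with $L\varphi(v)=0$ if $p(v)$ is a root. Balance at all non-roots then follows from

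$$\varphi=g+L\varphi,\qquad\sum_{p(j)=v}b(j)g(j)=0\ \text{ for every non-root }v.\tag{5}$$

*Case 1: the components without roots form a non-null set.* We work on these components. The functions $L^k1$ decrease to a solution of (5) with $g=0$. Since $x$ is extreme, this limit is zero. Therefore $H=\sum_{k\ge0}2^{-k-1}L^k1$ satisfies $0\le H\le1$ and

$$H-LH=\sum_{k\ge0}2^{-k-1}(L^k1-L^{k+1}1)>0.$$

At each node with two or more children, select two. Give $g$ nonzero values of opposite signs on them so that the second equation in (5) holds and $|g|\le H-LH$. Put $g=0$ elsewhere. Then $\varphi=\sum_kL^kg$ converges absolutely, satisfies $|\varphi|\le H$, and solves (5). It is nonzero because $\varphi-L\varphi=g$. This contradicts extremality.

*Case 2: almost every component has a root.* Each component has a non-tie, so some root has a child. If a component has just one such child, with parent $i$, turn all its ties into parent arcs pointing toward $i$. Then $i$ is the only root, and it has at least two children because the core has no leaves. We may thus assume that each component contains two children of roots.

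Apply Lemma 3.3, with the bound $R$, to the paths joining two such children. Their interior nodes are roots, so we obtain a nonzero $y$ that is balanced at every root. Let $g$ describe $y$ on the children of roots, and let $g=0$ elsewhere. At each node the series $\varphi=\sum_kL^kg$ has at most one nonzero term, so $|\varphi|\le1$, and (5) holds. Together with the values of $y$ on the ties, $\varphi$ gives a nonzero circulation bounded by $R$. This is again a contradiction. □

We next exclude strongly ergodic subgraphs. In a finite forest every set of arcs is a cut. The duality argument of Douglas and Lindenstrauss yields an approximate form of this fact.

**Lemma 3.5** *Let $x$ be an extreme point, $E\subseteq F\subseteq G(x)$, and $\varepsilon>0$. Then $\hat m(\delta_F(B)\triangle E)<\varepsilon$ for some $B\subseteq N(F)$.*

**Proof:** Consider the bounded $f$ for which $|f(i)|\sum_{e\ni i}w(i,e)r(e)$ is integrable. Their gradients lie in $L^1(r\,dm)$. If a bounded $\varphi$ annihilates all of them, then $\varphi r$ is a circulation by (2), and so it vanishes. By the Hahn–Banach theorem the gradients are dense.

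We may assume that $\int_Er\,dm<\infty$. Choose $f_n$ with $\nabla f_n\to1_E$ almost everywhere on $F$. For $\theta$ uniform in $[0,1]$, let $B$ be the set of nodes of $F$ at which $\lfloor f_n+\theta\rfloor$ is odd. An arc $e\in F$ lies in $\delta_F(B)\triangle E$ with probability at most $\min\{1,|\nabla f_n(e)-1_E(e)|\}$. The result follows by dominated convergence. □

**Lemma 3.6** *Let $x$ be an extreme point and $F\subseteq G(x)$. If $\nu$ is nonatomic on $N(F)$, then $F$ is not strongly ergodic.*

**Proof:** Suppose that it is. Normalize $\hat\nu(N(F))=1$ and write $\delta=\delta_F$. We will pass from $\emptyset$ to $N(F)$ in small steps through sets with small cuts, using the identity $\delta(B\triangle C)=\delta(B)\triangle\delta(C)$.

Let $\eta_1$ satisfy (4) for $\varepsilon=1/10$. Partition $F$ into sets $F_1,\dots,F_k$ of $\hat m$-measure less than $\eta_1/2$. Let $\eta_2\le\eta_1$ satisfy (4) for $\varepsilon=1/(10k)$, and put $\eta=\eta_2/(3k)$. By nonatomicity there are sets $\emptyset=B_0\subseteq\dots\subseteq B_n=N(F)$ with

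$$\hat\nu(B_{s+1}\setminus B_s)<1/10,\qquad\hat m(\delta(B_s)\triangle\delta(B_{s+1}))<\eta.$$

By Lemma 3.5, there are sets $C_{sj}$ whose cuts differ from $\delta(B_s)\cap F_j$ by measure less than $\eta$. We take $C_{0j}=C_{nj}=\emptyset$. Each of these cuts has measure less than $\eta_1$. After taking complements where needed, we therefore have $\hat\nu(C_{sj})<1/10$.

The set $C_{sj}\triangle C_{s+1,j}$ has measure less than $1/5$, and its cut has measure less than $3\eta\le\eta_2$. So its measure is in fact less than $1/(10k)$. Now let

$$D_s=B_s\triangle C_{s1}\triangle\cdots\triangle C_{sk}.$$

Then $D_0=\emptyset$, $D_n=N(F)$ and $\hat\nu(D_s\triangle D_{s+1})<1/5$. On the other hand $\hat m(\delta(D_s))<k\eta<\eta_1$, so no $\hat\nu(D_s)$ lies in $[1/10,9/10]$. This is impossible. □

These results combine to give the characterization.

**Theorem 3.7** *In a solid network, a feasible flow is an extreme point if and only if it satisfies Condition 3.1. This holds in particular in every amenable network and in every i.i.d. network.*

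**Proof:** Sufficiency is Proposition 3.2. Let $x$ be extreme. Lemma 3.3 gives (a). By Lemma 3.6, each strongly ergodic part of $G(x)$ contains an atom. By (4) it is then a single countable component, which is amenable. Thus $G(x)$ and the core are amenable, and Lemma 3.4 gives (b). At a node of a line of the core, (3) says that $wR$ takes the same value on both arcs. An orientation as in (c) would therefore turn $\pm R$ into a nonzero circulation. □

In a countable network every line is non-null and can be oriented, so we recover the theorem of [22].

### 3.3 Doubly stochastic measures

A probability measure $\gamma$ on $[0,1]^2$ is *doubly stochastic* if both marginals are Lebesgue measure. Take two copies of $[0,1]$ as nodes, the points of the square as arcs, and $m=\gamma$. If $\gamma$ is concentrated on a set with countable horizontal and vertical sections, this is a measurable network whose weights are the conditional probabilities. The measure itself is the flow $x=1$, with $u=\infty$.

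**Corollary 3.8** *Let $\gamma$ be doubly stochastic.*

1. *If $\gamma$ is concentrated on countably many straight segments, then it is extreme if and only if it satisfies Condition 3.1.*
2. *If $\gamma$ is extreme, with any support, then there are sets $S_n,T_n$ with measures bounded away from 0 and 1 such that $\gamma(S_n\times T_n^c)+\gamma(S_n^c\times T_n)\to0$. In particular, the two coordinates have maximal correlation 1.*

**Proof:** If $\gamma$ is the average of two measures, both have densities with respect to $\gamma$. So $\gamma$ is extreme exactly when $x=1$ is. Horizontal and vertical segments are null. The remaining segments are graphs of affine maps, which generate a countable solvable group. The network is thus amenable, and part 1 follows.

For part 2, the functions $f(s)-g(t)$ are dense in $L^1(\gamma)$ by [9, 17]. Given this density, the proofs of Lemmas 3.5 and 3.6 make no use of countable degrees. Hence (4) fails, which is the assertion. □

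### 3.4 Problems with integer data

In this section the network is unweighted, $d$ is integral, and $u$ is integral or infinite.

**Theorem 3.9** *In an unweighted solid network with integer data, every extreme point is half-integral. Its fractional arcs form disjoint lines, no non-null union of which can be measurably oriented.*

**Proof:** As in [22], consider the distance from $x(e)$ to the nearest integer. It is at most $r(e)$, and it satisfies (3) by subadditivity. All fractional arcs therefore lie in the core, which consists of lines by Theorem 3.7. Along such a line, the net flow is congruent modulo 1 to a constant $\theta$ in one direction and to $-\theta$ in the other. Unless $\theta\equiv0$ or $1/2$, exactly one direction has its residue in $(0,1/2)$. Condition 3.1(c) excludes this. □

A *rounding* of $x$ is an integral feasible flow $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$. To construct roundings we need the following known property of strong ergodicity (see Schmidt [23]).

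**Lemma 3.10** *Let $F$ be strongly ergodic, and let $f_n$ be functions on $N(F)$.*

(i) *If $\nabla f_n\to0$ in $\hat m$-measure on $F$ and each $f_n$ has median 0, then $f_n\to0$ in $\hat\nu$-measure.*

(ii) *If $\nabla f_n\to g$ in $\hat m$-measure on $F$, then $g=\nabla f$ on $F$ for some $f$.*

**Proof:** Suppose that $\hat\nu(f_n>\varepsilon)\ge\varepsilon$ for infinitely many $n$. Averaged over $0<s<\varepsilon$, the cuts of the sets $\{f_n>s\}$ have measure at most $\int_F\min\{1,|\nabla f_n|/\varepsilon\}\,d\hat m$. This tends to zero, contradicting (4). The same applies to $-f_n$, which proves (i).

For (ii), use (i) to pass to a subsequence and add constants so that $\hat\nu(|f_{n+1}-f_n|>2^{-n})<2^{-n}$. Then $f_n$ converges almost everywhere. □

For the next two lemmas, assume that $\nu$ and $m$ are finite and nonatomic, and that the fractional arcs of $x$ form a strongly ergodic subgraph. We subtract $\lfloor x\rfloor$, adjust $d$, and delete all other arcs and the resulting isolated nodes. Thus $0<x<1$, and we take $u=1$. The feasible set

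$$P=\{y:0\le y\le1,\ \partial y=d\}$$

is convex, and it is compact and metrizable in the weak topology of $L^2(m)$.

**Lemma 3.11** *If $0\le z_n\le1$ and $\|\partial z_n-d\|_1\to0$, then the $L^1$ distance from $z_n$ to $P$ tends to zero.*

**Proof:** By (2) and the minimax theorem, the distance from $z$ to $P$ is

$$\sup_{f\text{ bounded}}\ \min_{0\le y\le1}\int\big(|y-z|+(y-x)\nabla f\big)\,dm.\tag{6}$$

We may assume that $f$ has median 0. We may also assume that $\int r|\nabla f|\,dm\le m(A)$, since otherwise $y=1_{\{\nabla f<0\}}$ makes the integral negative.

Fix $\varepsilon>0$. There is a $K$ such that, for all these $f$, the set $E$ of arcs with an end in $\{|f|>K\}$ has $m(E)<\varepsilon$. Indeed, counterexamples $f_K$ for $K=1,2,\dots$ would give functions $f_K/K$ that violate Lemma 3.10(i).

Let $\bar f$ be the truncation of $f$ to $[-K,K]$. Take $y=z$ outside $E$ and $y=1_{\{\nabla f<0\}}$ on $E$. Since $\nabla\bar f$ lies between $0$ and $\nabla f$, we have on $E$ that

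$$(y-x)\nabla f\le(y-x)\nabla\bar f\le(z-x)\nabla\bar f.$$

Outside $E$ the three expressions are equal. By (2), the value of (6) is thus at most $\varepsilon+K\|\partial z-d\|_1$. □

The next proof removes one binary digit at a time, as in Cohen's rounding method for finite networks [7].

**Lemma 3.12** *Every $y\in P$ is a weak limit of functions $z_n:A\to\{0,1\}$ with $\|\partial z_n-d\|_1\to0$.*

**Proof:** By mixing with $x$ we may assume that $0<y<1$. Call a node *bad* for $z$ if $\partial z\ne d$ there. Since $|\partial z-d|$ is bounded by the degree, which is integrable, it suffices to make the set of bad nodes small. Fix finitely many test functions in $L^2(m)$.

Choose a node set $Z$ of small positive measure. By (4) it meets every component. Let each node outside $Z$ select the first arc of a shortest path to $Z$. The selected arcs form trees, each containing one node of $Z$. These trees are finite, because $\nu$ is finite and $w=1$.

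Round $y$ down to a multiple of $2^{-k}$ on the unselected arcs. Determine the values on the selected arcs from the balance equations outside $Z$, and then truncate to $[0,1]$. All values are multiples of $2^{-k}$. As $k\to\infty$, the values before truncation converge pointwise to $y$. For large $k$ we thus have a function close to $y$ whose bad nodes have measure less than $2\nu(Z)$.

Now suppose that $z$ takes values in $2^{-j}\mathbb Z\cap[0,1]$, where $j\ge1$. Call an arc odd if $2^jz$ is odd there. A node that is not bad meets an even number of odd arcs. Pair the odd arcs at each node, leaving at most one unpaired. This divides the odd arcs into trails. By the marker lemma and recurrence, undoing pairings at a node set of arbitrarily small measure makes all trails finite.

Send $2^{-j}$ units along each trail in one of its two directions. The new values lie in $2^{-j+1}\mathbb Z\cap[0,1]$, and new bad nodes arise only where a pairing was undone. The space of trails is nonatomic, so by Lyapunov's convexity theorem the directions can be chosen to leave the test integrals unchanged. After $k$ such steps we have the required function. □

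**Theorem 3.13** *Consider an unweighted network with integer data in which $\nu$ and $m$ are finite and nonatomic. If the fractional arcs of a feasible flow $x$ form a strongly ergodic subgraph, then $x$ has roundings $z_n$ with $z_n-x\to0$ weakly in $L^2(m)$.*

**Proof:** The function $\Phi(y)=\int y(1-y)\,dm$ is concave and norm continuous, so the sets $\{y\in P:\Phi(y)<1/k\}$ are weakly open. By Lemmas 3.11 and 3.12 they are dense. By Baire's theorem their intersection, which is the set of integral points of $P$, is dense. □

This theorem does not assume that the network is solid. For i.i.d. networks it has the following consequence.

**Corollary 3.14** *In an i.i.d. network with integer data, let $x$ be a bounded feasible flow whose fractional arcs have no two-ended component. Then $x$ lies in the closed convex hull of its roundings.*

**Proof:** Divide the fractional arcs into an amenable part and strongly ergodic parts, and round each separately. Theorem 3.13 covers the latter. On the amenable part, subtract $\lfloor x\rfloor$ and subdivide each arc. Give the half at its head the value $x$ and the other half the value $1-x$. This is a bipartite fractional matching with an integer total at every vertex. By [5, Theorem 3.3], such a matching lies in the closed convex hull of its measurable roundings if its totals are integrable and its fractional support is hyperfinite and nowhere two-ended. □

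## 4 An Application to Minimum Cost Flows with Random Costs

In infinite horizon planning, uniqueness of the optimum is what allows a decision to be found from finitely much data (see Bean and Smith [4]). We now prove uniqueness for a class of random infinite networks.

Let $G_0$ be periodic under a **nonamenable** group $\Gamma$. Each arc has a label $(\xi(e),c(e))$, and all these variables are independent. The $\xi(e)$ are uniform, and the costs $c(e)$ have a common bounded nonatomic distribution. The demands and capacities are bounded, integral, equivariant functions of $\xi$. We assume that the i.i.d. network has a feasible flow $x^0$ with $0<x^0<u$ on every arc.

A *stationary flow* is a random feasible flow $X$ on $G_0$ whose joint law with the labeling $\omega$ is $\Gamma$-invariant. It may use additional randomness. Its cost is the expectation of $\sum_ec(e)X(e)$, summed over one arc from each orbit. The conditional expectation $\mathbb E[X\mid\omega]$ is a feasible flow of the i.i.d. network with the same cost. An optimal flow of the i.i.d. network is therefore optimal among all stationary flows. Such flows exist by weak compactness.

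Related uniqueness results are known for matchings on random trees [3, 10] and for the monomer-dimer model on $\mathbb Z^d$ [14]. The device of changing a single cost is familiar from the work of Newman and Stein [20].

**Lemma 4.1** *There is a function $\pi$ on $N$ such that $\nabla\pi=c$ on the free arcs of every optimal flow.*

**Proof:** For bounded $f$, let $D(f)=\int fd\,d\nu-\int u\,(c-\nabla f)^-dm$. Every feasible $y$ satisfies

$$\int cy\,dm-D(f)=\int\big(y\,(c-\nabla f)^++(u-y)(c-\nabla f)^-\big)\,dm.\tag{7}$$

By the minimax theorem there are $f_n$ such that $D(f_n)$ tends to the optimal cost. Taking $y=x^0$ shows that $\nabla f_n$ is bounded in $L^1(r^0dm)$, where $r^0>0$ is the slack of $x^0$. Komlós's theorem [13] says that an $L^1$-bounded sequence has a subsequence whose averages converge almost everywhere. Since $D$ is concave, we may thus assume that $\nabla f_n\to g$ almost everywhere. By (7) and Fatou's lemma, $g=c$ on the free arcs of every optimal flow.

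The network is ergodic, and it is not amenable because $\Gamma$ is not. Being solid, it is strongly ergodic. Lemma 3.10(ii) now gives $g=\nabla\pi$. □

**Lemma 4.2** *Let $x$ be optimal, and let $\Lambda$ be a finite set of arcs of $G_0$. Obtain $\omega'$, with costs $c'$, by resampling the costs on $\Lambda$. Then almost surely*

$$\Delta:=\sum_{e\in\Lambda}(c'(e)-c(e))\,(x(\omega',e)-x(\omega,e))\le0.$$

**Proof:** Take the new costs from an independent copy $\tilde c$ of $c$. Exchanging $c$ and $\tilde c$ on $\Lambda$ leaves $\Delta$ unchanged. It therefore suffices to show that $\mathbb E[\Delta1_B]\le0$ for every event $B$ that is invariant under this exchange and depends only on a finite arc set $W\supseteq\Lambda$.

Mark each $g\in\Gamma$ independently with probability $\varepsilon$. Call $g$ *active* if it is marked, no other marked $g'$ has $g'W\cap gW\ne\emptyset$, and $gB$ occurs. Exchange $c$ and $\tilde c$ on $g\Lambda$ for every active $g$, and let $\omega''$, with costs $c''$, be the resulting labeling. Given the marks, we have applied measure preserving maps to disjoint blocks of variables. So $\omega''$ has the same conditional law as $\omega$.

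Since $\xi$ is unchanged, $x(\omega'')$ is a stationary flow for $\omega$, and $x(\omega)$ is one for $\omega''$. Adding the two optimality inequalities and using invariance gives

$$\mathbb E\Big[1_{\{\text{the identity is active}\}}\sum_{e\in\Lambda}(c''(e)-c(e))(x(\omega'',e)-x(\omega,e))\Big]\le0.$$

Condition on the identity being marked, and let $\varepsilon\to0$. Outside an event of vanishing probability, the identity is active exactly when $B$ occurs, and in that case $\omega''$ agrees with $\omega'$ on any prescribed finite set. Both labelings have the law of $\omega$, and $x(\cdot,e)$ is an $L^1$ limit of functions of finitely many labels. The conditional expectation therefore tends to $\mathbb E[\Delta1_B]$. □

**Lemma 4.3** *Let $x$ be an optimal extreme point, and obtain $\omega'$ by resampling one cost $c(e)$. Almost surely, if $x(\omega',e)=x(\omega,e)$, then $x(\omega')=x(\omega)$ on every arc.*

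**Proof:** Fix another arc $e'$. Condition on all variables except $s=c(e)$ and $t=c(e')$, and let $V(s,t)$ be the pair of flows on $e$ and $e'$. By Theorem 3.9, $V$ takes finitely many values.

Suppose that the claim fails at $e'$. Then there are pairs $p,q$ with $p_1=q_1$ and $p_2\ne q_2$ such that $V(s,t)=p$ and $V(s',t)=q$ with positive probability. By the Cauchy–Schwarz inequality, these equalities hold with positive probability for two independent values $t$ and $t'$ at once. Apply Lemma 4.2 with $\Lambda=\{e,e'\}$ to $(s,t),(s',t')$ and to $(s,t'),(s',t)$. It gives $\pm(t'-t)(q_2-p_2)\le0$. Hence $t=t'$, which has probability zero. □

**Theorem 4.4** *Under the assumptions of this section, there is exactly one stationary flow of minimum cost. It is integral, it is a function of the labels, and its free arcs contain neither a cycle nor a line.*

**Proof:** Let $x$ and $x'$ be optimal extreme points, possibly equal, and let $\bar x=(x+x')/2$. By Lemma 4.1, the signed costs around a cycle of $G(\bar x)$ sum to zero. Almost surely there is no such cycle. Let $F$ be the union of the lines in $G(\bar x)$. It is a forest without leaves. Suppose that some arc $e$ of $G_0$ lies in $F$ with positive probability.

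Resample $c(e)$ to obtain $\omega'$. The pair $(x(e),x'(e))$ takes finitely many values. For almost every $\omega$ it therefore keeps its value with positive conditional probability. By Lemma 4.3, the event

$$\mathcal E=\{e\in F(\omega),\ F(\omega')=F(\omega)\}$$

has positive probability.

When $e\in F$, run nonbacktracking random walks in $F$ away from $e$. Let $v_1,v_2,\dots$ be the walk from its head and $v_{-1},v_{-2},\dots$ the walk from its tail. Use the same auxiliary randomness for $\omega$ and $\omega'$, so that the walks coincide on $\mathcal E$. Put $\psi(v)=\pi(\omega',v)-\pi(\omega,v)$. Summing $\nabla\pi=c$ along the path from $v_{-n}$ to $v_n$ in both labelings gives

$$\psi(v_n)-\psi(v_{-n})=c'(e)-c(e)\quad\text{on }\mathcal E.\tag{8}$$

Given $\varepsilon>0$, choose $\tilde\pi$ that depends only on labels within a fixed distance and satisfies $\nu(|\pi-\tilde\pi|>\varepsilon)<\varepsilon$. The nonbacktracking walk is doubly stochastic on pairs consisting of an arc of $F$ and a direction of travel, so it preserves the measure that $m$ induces on these pairs. If $M$ is the maximum degree of $G_0$, it follows that

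$$\mathbb P\big(e\in F,\ |\pi(v_{n})-\tilde\pi(v_{n})|>\varepsilon\big)\le M\varepsilon$$

for every $n\neq0$ and for either labeling. The walks never repeat a node, so $\tilde\pi(v_{\pm n})$ is eventually unaffected by $c(e)$. Letting $n\to\infty$ in (8) yields

$$\mathbb P(|c'(e)-c(e)|\le4\varepsilon)\ge\mathbb P(\mathcal E)-4M\varepsilon.$$

For small $\varepsilon$ this contradicts nonatomicity. Hence $G(\bar x)$ contains no cycle and no line, and so it has no nonempty subgraph without leaves.

The support of $x-x'$ is a subgraph of $G(\bar x)$ without leaves, and so is the set of fractional arcs of $x$. Thus $x=x'$ and $x$ is integral. The optimal flows form a weakly compact face of the feasible set, so by the Krein–Milman theorem (see [21]) $x$ is the only one.

Finally, let $X$ be an optimal stationary flow. Then $\mathbb E[X\mid\omega]=x$, so $X=x$ wherever $x$ is at a bound. The support of $X-x$ is then a subgraph of $G(x)$ without leaves, and $X=x$. □

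Because the optimum is an integer valued function of the labels, its value on an arc can be predicted from finitely many labels with an arbitrarily small probability of error.

As an example, take a bipartite Cayley graph of degree $k$ of a finitely generated nonamenable group. Let $\Gamma$ be the subgroup that preserves the two sides. With unit supplies, demands and capacities, the flow $x^0=1/k$ is strictly feasible. For i.i.d. bounded nonatomic costs there is therefore a unique stationary perfect matching of minimum cost. Averaging over $\xi$ preserves optimality, so it is a function of the costs alone. The perfect matching whose existence was proved in [19] can thus be chosen to be optimal.

## 5 Conclusions and Future Research

In solid networks, the finite and infinite cycles of [22] account for every failure of extremality. The infinite cycles that can survive in an extreme point are exactly the lines with no measurable orientation, and in the unweighted case they are the only source of fractional values for integer data. In the nonamenable setting of Section 4, random costs remove these lines from the optimal solution.

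Several questions remain. Example 3 shows that Theorem 3.7 does not hold in all networks. For doubly stochastic measures of arbitrary support we have obtained only a necessary condition, so Birkhoff's problem is not settled in general. Theorem 4.4 fails for $\Gamma=\mathbb Z$, since on a directed line with zero demands and costs of mean zero every feasible constant flow is optimal. We do not know whether it holds on the lattices $\mathbb Z^d$ with $d\ge2$, where our proof of Lemma 4.1 does not apply.
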